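\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{observation}[lemma]{Observation}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Smp}{\mathsf{Smp}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\polylog}{\mathrm{polylog}}

\title{Cornering the Best Arm: Tight Sample-Memory-Pass Trade-offs\\ for Instance-Sensitive Exploration in Streaming Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples a $P$-pass streaming algorithm with a memory of $m$ arms needs to find the best of $n$ arms, given a bound $H$ on the instance complexity $\sum_i\Delta_i^{-2}$. The exponents are governed by the Pell numbers. For instance, when $n^2\le H\le \mathrm{poly}(n)$, the memory needed for $\widetilde O(H)$ samples in $1,2,3,4,\dots$ passes is $n,n^{1/3},n^{1/7},n^{1/17},\dots$, and with a single arm $(1+o(1))\log_{1+\sqrt2}\log n$ passes are necessary and sufficient. When nothing is known about the instance, we obtain the sample complexity and single-arm memory of Jin et al.\ [ICML'21] in $O(\log(H/n)+\log\log n)$ passes. This can be exponentially fewer than their $O(\log(1/\Delta))$ passes, which Assadi and Wang [COLT'24] showed to be nearly optimal in the worst case.
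\end{abstract}

\section{Introduction}

In the pure exploration problem for multi-armed bandits (MABs), an algorithm pulls $n$ arms with unknown reward distributions in order to find the arm of highest mean. Let $\Delta_i$ be the difference between the best mean and the mean of arm $i$, and let $\Delta$ be the smallest nonzero difference. Up to lower-order factors, the number of pulls needed on an instance $I$ is
\[
H(I):=\sum_{i:\,\Delta_i>0}\Delta_i^{-2}
\]
\cite{EMM06,MT04,KKS13}. This \emph{instance-sensitive} bound can be smaller than the worst-case bound $n/\Delta^2$ by a factor of about $n$.

In the streaming model of Assadi and Wang \cite{AW20}, the arms arrive one at a time and only $m$ of them can be stored. Jin et al.\ \cite{JHTX21} nearly attain $H(I)$ pulls with one stored arm and $O(\log(1/\Delta))$ passes. Assadi and Wang \cite{AW24} proved that $\Omega(\log(1/\Delta)/\log\log(1/\Delta))$ passes are needed in the worst case, even with almost linear memory. If $\Delta$ is known, the answer becomes $\log n$ passes up to a $\log\log n$ factor \cite{KW25}. These results suggest that logarithmically many passes are unavoidable, and that $n/\polylog(n)$ stored arms are hardly better than one.

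Both lower bounds, however, rely on the algorithm not knowing \emph{how much it may spend}: it must go slowly because a late arm might make the instance easy. They say nothing about an algorithm that is handed its budget, as in the standard fixed-budget setting \cite{ABM10}. They also leave open whether learning the budget is the only obstacle. This raises the following question.
\begin{quote}
\centering\emph{How many passes and how much memory does instance-sensitive exploration itself require?}
\end{quote}
We answer this question for all values of the memory and the number of passes.

\begin{result}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}]\label{res:1}
Given that $H(I)\le H$, where $H\ge 8n$, the optimal sample complexity with $P$ passes and $m$ stored arms is $\widetilde\Theta(R^*H)$ for an explicit function $R^*(n,H,m,P)$. For $n^2\le H\le\mathrm{poly}(n)$, the two ends of the trade-off are as follows, up to logarithmic factors.
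\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccccc}
passes & $1$&$2$&$3$&$4$&$5$\\\hline
memory for $\widetilde O(H)$ samples & $n$&$n^{1/3}$&$n^{1/7}$&$n^{1/17}$&$n^{1/41}$\\
samples with one stored arm & $Hn$&$Hn^{1/4}$&$Hn^{1/11}$&$Hn^{1/28}$&$Hn^{1/69}$
\end{tabular}
\end{center}
The denominators grow like $(1+\sqrt2)^P$. In particular, one stored arm and $\widetilde O(H)$ samples take $(1+o(1))\log_{1+\sqrt2}\log n$ passes.
\end{result}

So the pass complexity is doubly logarithmic, and memory can be traded smoothly against passes and samples. Our second result returns to the setting of \cite{JHTX21,AW24}, where nothing is known about the gaps. It shows that learning the budget costs only an additive term.

\begin{result}[Informal version of Theorem~\ref{thm:unknown}]\label{res:2}
With one stored arm and no knowledge of the gaps, the best arm can be found with high constant probability using $O(\sum_i\Delta_i^{-2}\log\log(4/\Delta_i))$ samples and $O(\log(H(I)/n)+\log\log n)$ passes.
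\end{result}

The samples and arm memory are the same as in \cite{JHTX21}. Since $H(I)/n\le\Delta^{-2}$, the pass bound is $O(\log(1/\Delta))$ whenever $\Delta\le1/\log n$, and it can be far smaller. If the gaps are $\sqrt{i/n}$ for $i<n$, the bounds of \cite{JHTX21,KW25} are $\Theta(\log n)$ passes, while ours is $O(\log\log n)$. Neither term can be dropped: the first is forced (up to a $\log\log$ factor) by \cite{AW24}, and the second by Result~\ref{res:1}.

\subsection{Our Techniques}

Multiply all means by $\sqrt H$ and count pulls in units of $H$. Ignoring logarithms, measuring an arm to accuracy $a$ now costs $1/a^2$, and at most $1+a^2$ arms lie within distance $a$ of the best. Suppose the budget is $R$.

\paragraph{The algorithm.} Between passes we keep one number $\theta$, below the best mean, such that at most $s$ arms exceed $\theta+w$. The point is to track the error in \emph{rank} $s$ and the error in \emph{value} $w$ together. To reach errors $(s,w)$, it suffices to compare a random $1/s$ fraction of the arms with a rising threshold at accuracy $w$. When the sample indicates that many more than $w^2$ arms are near or above the threshold, these arms cannot all be close to the best. We may then raise the threshold by $w$, \emph{without having seen a better arm}. Each raise costs $1/s$. One pass can therefore climb a distance $Rsw$, and it can also afford to inspect the sampled fraction of $Rsw^2$ outliers. It thus turns errors $(Rsw^2,Rsw)$ into $(s,w)$. On logarithms, this map has matrix $\left(\begin{smallmatrix}1&2\\1&1\end{smallmatrix}\right)$, whose top eigenvalue is $1+\sqrt2$.

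\paragraph{The lower bound.} The hard instance is a staircase of blocks with increasing means that stops at a random step. A smaller staircase is hidden in the top step. The algorithm recognizes the top step only after it has passed, and it cannot afford to search every step. Each pass therefore uncovers one level. Nesting the staircases as tightly as the bound $H$ allows gives the same recurrence as the algorithm.

\paragraph{Unknown complexity.} Without $H$, we guess a threshold from a sample and then test it. If the guess is safe, the number of candidates drops to about its square root and we \emph{halve} the budget. If it is too high, the instance is provably expensive and we increase the budget. Every pass can then be charged to the instance, with no extra logarithmic factor.

\subsection{Related Work}

Assadi and Wang \cite{AW22} ruled out the instance-sensitive bound in one pass with $o(n)$ memory, even with side information about the gaps. Trade-offs for multi-pass \emph{regret} were obtained in \cite{AKP22,HYZ25}. In the batched model, Jin, Zhang, and Zhou \cite{JZZ25} save rounds by reinvesting the cost of eliminated arms. Our budget rule has a similar motivation, although their round bound can be $\Theta(\log n)$ when $H(I)=\Theta(n\log n)$. Offline, the lower-order factors were recently settled by the resolution of the gap-entropy conjecture \cite{AKL26,YZZ26}. We do not attain that refinement here.

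Several of our ingredients have precedents. Narrowing the candidates over successive passes goes back to Munro and Paterson \cite{MP80}, and doubly exponential progress appears in Valiant's parallel maximum algorithm \cite{Val75}. We use variants of successive elimination \cite{EMM06,KKS13} as subroutines, and a budget shared among arms in the spirit of \cite{AW20}. Our lower bound follows the plan of \cite{AKP22,AW24} of showing that an algorithm neither learns about nor stores the important arms, and it uses the standard change of measure \cite{MT04}.

\section{Preliminaries}

\paragraph{Notation.} There are $n\ge2$ arms with rewards in $[0,1]$ and means $\mu_1,\dots,\mu_n$. The best arm $\star$ is unique, and $\Delta_i=\mu_\star-\mu_i$. We write $\log$ for the base-two logarithm. The notation $\widetilde O,\widetilde\Theta$ hides powers of $\log H$. The standard inequalities we use are listed in Appendix~\ref{app}.

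\paragraph{The multi-pass streaming MABs model.} We use the model of \cite{AW20,AW24}. The arms arrive in an adversarial order that is the same in each pass, and we name them by their positions. The algorithm may pull the arriving arm and any of at most $m$ stored arms, as often as it likes. An arm that is passed over or discarded is unavailable until it arrives again. Statistics and random bits are free, and $n$ is known. Our algorithms finish with the best arm in memory. Our lower bound holds even if only its index must be reported.

Let $\Smp(n,H,m,P)$ be the optimal worst-case expected number of pulls of a $P$-pass algorithm with memory $m$ that succeeds with probability at least $2/3$. Both the cost and the success requirement range over $n$-armed instances with $H(I)\le H$.

\section{Main Results}

For a real $R\ge1$ and an integer $m\ge1$, set $s_0=w_0=1$ and
\begin{equation}\label{eq:rec}
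v_k=\max\{w_{k-1},\sqrt{ms_{k-1}}\},\qquad w_k=Rs_{k-1}v_k,\qquad s_k=Rs_{k-1}v_k^2 .
\end{equation}
For $k\ge1$, both $s_k$ and $w_k$ are continuous, increasing and unbounded in $R$. Define
\[
R^*=R^*(n,H,m,P):=\min\{R\ge1:\ s_P\ge n\ \text{ or }\ w_P^2\ge H\}.
\]

\begin{theorem}\label{thm:main}
For all integers $n\ge2$ and $m,P\ge1$, and all $H\ge8n$,
\[
\Omega(R^*H)\ \le\ \Smp(n,H,m,P)\ \le\ O(R^*H\log^5H),
\]
where the constants are absolute. The lower bound holds for Bernoulli arms. Error probability $\delta$ is achievable with $O(R^*H\log^5(H/\delta))$ pulls in every execution.
\end{theorem}

To solve the recurrence, let $p_0=0$, $p_1=1$, $p_k=2p_{k-1}+p_{k-2}$ be the Pell numbers. Put $q_k=p_k+p_{k-1}$, so that $q_1,q_2,\ldots=1,3,7,17,41,\ldots$ and $q_k=\Theta((1+\sqrt2)^k)$.

\begin{observation}\label{obs:rec}
For $k\ge1$ we have $s_k\le w_k^2\le s_k^2$ and
\[
Rs_k=(R^2m)^{p_k}\max\{R,m\}^{p_{k-1}}.
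\]
Consequently, $(Rm)^{q_k}\le s_k\le(R^2m)^{q_k}$.
\end{observation}
\begin{proof}
The first claim follows from $w_k^2=Rs_{k-1}s_k$ and $v_k\ge1$. Direct computation gives $Rs_1=R^2m$ and $Rs_2=(R^2m)^2\max\{R,m\}$. For $k\ge3$ we have $s_{k-2}\ge m$, so $v_k^2=w_{k-1}^2=Rs_{k-2}s_{k-1}$. Hence $Rs_k=(Rs_{k-1})^2(Rs_{k-2})$, which gives the formula. The last claim uses $m\le\max\{R,m\}\le R^2m$ and $2p_k-1\ge q_k$.
\end{proof}

\begin{corollary}[Formalization of Result~\ref{res:1}]\label{cor:main}
Let $n\ge8$ and $n^2\le H\le n^{O(1)}$.
\begin{enumerate}
\item With one stored arm, $\Smp(n,H,1,P)=\widetilde\Theta\big(H\cdot n^{1/(p_{P+1}-1)}\big)$.
\item For $\widetilde O(H)$ pulls in $P$ passes, memory $\widetilde\Theta(n^{1/q_P})$ is necessary and sufficient.
\item For $\widetilde O(H)$ pulls with memory $m\le n$, the optimal number of passes is
\[
\log_{1+\sqrt2}\Big(\frac{\log n}{\log(m\log n)}\Big)\pm O(1).
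\]
\end{enumerate}
\end{corollary}
\begin{proof}
As $H\ge n^2$ and $w_P\le s_P$, the value $R^*$ is the least $R\ge1$ with $s_P\ge n$. For $m=1$ we have $s_P=R^{p_{P+1}-1}$, which gives the first item. In general, $(Rm)^{q_P}\ge n$ implies $R^*\le R$, and $R^*\le R$ implies $(R^2m)^{q_P}\ge n$. The other two items follow by taking $R=\polylog(n)$.
\end{proof}

For the setting without prior knowledge, define $H_\delta(I):=\sum_{i\ne\star}\Delta_i^{-2}\log\big(\delta^{-1}\log(2/\Delta_i)\big)$.

\begin{theorem}[Formalization of Result~\ref{res:2}]\label{thm:unknown}
For every $\delta\in(0,1/2]$ and $R\ge2$, there is an algorithm with one stored arm such that, on every instance $I$, the following holds with probability at least $1-\delta$. The algorithm finds the best arm using $O(R\cdot H_\delta(I))$ pulls and
\[
O\Big(\frac{\log(2H(I)/n)}{\log R}+\log\log\frac n\delta\Big)\quad\text{passes.}
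\]
\end{theorem}

\begin{remark}
The term $\log\log n$ is needed already on instances with $H(I)\le8n$. Indeed, for $H=8n$, either condition in the definition of $R^*$ implies $s_P\ge\sqrt n$. By Theorem~\ref{thm:main} and Observation~\ref{obs:rec}, an algorithm with $\polylog(n)$ memory and $n\cdot\polylog(n)$ pulls then needs $\Omega(\log\log n)$ passes. The instances of \cite{AW24} have $H(I)=\Theta(n/\Delta^2)$, so for constant $R$ their lower bound matches the first term up to a factor $\log\log(H(I)/n)$.
\end{remark}

Sections~\ref{sec:lb} and~\ref{sec:ub} prove the two halves of Theorem~\ref{thm:main}. Section~\ref{sec:unknown} proves Theorem~\ref{thm:unknown}.

\section{The Multi-Pass Lower Bound}\label{sec:lb}

\subsection{Nested Staircases}

Fix an integer $Q\ge1$. Set $\sigma_0=\omega_0=1$ and, for $k\ge1$,
\begin{gather*}
g_k=\big\lceil\max\{16^km,\ \omega_{k-1}^2/\sigma_{k-1}\}\big\rceil,\qquad
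\ell_k=8^kQ\sigma_{k-1},\qquad h_k=\sqrt{2^kg_k\sigma_{k-1}},\\
\sigma_k=\ell_kg_k\sigma_{k-1},\qquad\omega_k=4\ell_kh_k .
\end{gather*}
Note that $h_k\ge\omega_{k-1}$.

\begin{framed}
\noindent\textbf{Distribution $\cD_k$} on vectors of $\sigma_k$ heights. $\cD_0$ is the single height $0$. For $k\ge1$:
\begin{enumerate}
\item Split the positions into $\ell_k$ consecutive \emph{blocks}. Split each block into $g_k$ consecutive \emph{groups} of size $\sigma_{k-1}$.
\item Independently draw uniform $J\in[\ell_k]$, uniform $G\in[g_k]$, and $z\sim\cD_{k-1}$.
\item Give each position of block $j$ the height $(\ell_k+j)h_k$ if $j\le J$, and the height $0$ if $j>J$.
\item Call group $G$ of block $J$ the \emph{hidden group}. Add $h_k+z_i$ to the height of its $i$-th position.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:heights}
Every $x$ in the support of $\cD_k$ has entries in $[0,\omega_k]$ and a unique maximum $x_\star$, which lies in the hidden group if $k\ge1$. Moreover, $\sum_{i\ne\star}(x_\star-x_i)^{-2}\le3(1-2^{-k})$.
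\end{lemma}
\begin{proof}
We use induction on $k$. Since $0\le z_i\le h_k$, all heights are at most $(2\ell_k+2)h_k\le\omega_k$, and the maximum is at the position of the maximum of $z$. A block has $2^{-k}h_k^2$ positions. Outside the hidden group, a position of block $j\le J$ has gap at least $(J-j+1)h_k$, and a position of a later block has gap at least $\ell_kh_k$. These positions contribute at most $2^{-k}(\pi^2/6+1/\ell_k)\le3\cdot2^{-k}$. The hidden group contributes at most $3(1-2^{-(k-1)})$.
\end{proof}

The factors $2^k,8^k,16^k$ serve to make the losses at different levels summable. The next lemma shows that together they cost only a constant factor in $R$.

\begin{lemma}\label{lem:fit}
If $Q\le2^{-24}R$, then $\sigma_k\le2^{-16k}s_k$ and $\omega_k\le2^{-16k}w_k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
The case $k=0$ is trivial. Assume the claim for $k-1$ and put $\gamma=2^{-16(k-1)}\le1$. Then
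\[
g_k\sigma_{k-1}\le16^k\max\{m\sigma_{k-1},\omega_{k-1}^2\}\le16^k\gamma v_k^2,
\qquad \ell_k\le2^{3k-24}\gamma Rs_{k-1}.
\]
Therefore $\sigma_k/s_k\le2^{7k-24}\gamma^2$ and $\omega_k/w_k\le2^{5.5k-22}\gamma^{3/2}$. Both are at most $2^{8k-24}\gamma^{3/2}=2^{-16k}$.
\end{proof}

\subsection{One Pass Uncovers One Level}

Fix $\eta>0$ and $B:=Q/(900\eta^2)$. A \emph{level-$k$ game} consists of an interval $\cA$ of $\sigma_k$ positions, a number $b$ with $1/2\le b\le3/4-\eta\omega_k$, and fixed Bernoulli arms outside $\cA$. The arms in $\cA$ are Bernoulli with means $b+\eta x_i$, where $x\sim\cD_k$. A player has $k$ passes and memory $m$, and makes at most $B$ pulls whatever rewards it sees. It may start with stored arms, but none from $\cA$. It wins by naming the best arm of $\cA$. Let $\pi_k$ be the supremum of the winning probability over all such games and players.

\begin{lemma}\label{lem:elim}
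Let $\varepsilon_k=2^{-k}/9+16^{-k}$. Then $\pi_1\le1/16+\varepsilon_1$, and $\pi_k\le\pi_{k-1}+\varepsilon_k$ for $k\ge2$.
\end{lemma}
\begin{proof}
By fixing its random bits, assume the player is deterministic. Let $I_{j,g,z}$ be the instance with $J=j$, $G=g$ and inner vector $z$. Let $F_j$ be the \emph{flat} instance obtained with $J=j$ by omitting Step~4. Let $\tau_j$ be the moment in the first pass at which the player moves past the last arm of block $j$. Let $N_{j,g}$ count the pulls of group $g$ of block $j$ before $\tau_j$.

\emph{The player does not notice the hidden group.} No arm of a later block can be pulled before $\tau_j$. So the run up to $\tau_j$ has the same law on $F_j$ as on $F_{\ell_k}$, and
\[
\sum_{j,g}\E_{F_j}[N_{j,g}]=\E_{F_{\ell_k}}\Big[\sum_{j,g}N_{j,g}\Big]\le B.
\]
The instances $F_j$ and $I_{j,g,z}$ differ only on the hidden group, where the means lie in $[1/2,3/4]$ and differ by at most $2\eta h_k$. By Fact~\ref{fact:kl}, the KL divergence between the two transcripts up to $\tau_j$ is at most $22\eta^2h_k^2\,\E_{F_j}[N_{j,g}]$. Its average over $(j,g,z)$ is at most
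\[
\frac{22\eta^2h_k^2B}{\ell_kg_k}=\frac{22\eta^2B}{4^kQ}=\frac{22}{900}\cdot4^{-k}.
\]
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $2^{-k}/9$.

\emph{The player does not store the hidden group.} In the run on $F_J$, the memory at time $\tau_J$ meets at most $m$ groups and is independent of $G$. It therefore meets the hidden group with probability at most $m/g_k\le16^{-k}$.

\emph{Removing the first pass.} Consider the following hybrid experiment. Run the first pass on $F_J$, and declare a loss if the memory at $\tau_J$ meets the hidden group. Otherwise, run the remaining passes on $I_{J,G,z}$. For each $(j,g,z)$, couple the real and hybrid runs optimally up to $\tau_j$. If they agree and no hidden arm is stored at $\tau_j$, the rest of the first pass can only pull arms on which the two instances coincide. The two runs can then be coupled to agree until the end. Thus the real winning probability exceeds the hybrid one by at most $\varepsilon_k$.

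If $k=1$, the hidden group is a single arm, and the player's answer on $F_J$ is independent of $G$ given $J$. The hybrid wins with probability at most $1/g_1\le1/16$.

If $k\ge2$, condition on $J$, $G$ and a first-pass transcript of the hybrid that is not a declared loss. The vector $z$ still has law $\cD_{k-1}$, all means outside the hidden group are fixed, and no hidden arm is stored. What remains is a level-$(k-1)$ game on the hidden group, with base $b'=b+\eta(\ell_k+J+1)h_k$. This base is valid because $b'+\eta\omega_{k-1}\le b+\eta\omega_k$. The hybrid therefore wins with probability at most $\pi_{k-1}$.
\end{proof}

\subsection{Putting Everything Together}

Suppose first that $R^*\ge2^{24}$. Take $R=R^*$, $Q=\lfloor2^{-24}R\rfloor$ and $\eta^2=6/H$. By minimality of $R^*$ and continuity, $s_P\le n$ and $w_P^2\le H$. Lemma~\ref{lem:fit} gives $\sigma_P\le n$ and $\eta\omega_P\le1/4$. We can thus form a level-$P$ game with $b=1/2$ in which the other $n-\sigma_P$ arms have mean $0$. By Lemma~\ref{lem:heights}, each of its instances has $H(I)\le3/\eta^2+4n\le H$. By Lemma~\ref{lem:elim},
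\[
\pi_P\le\tfrac1{16}+\tfrac19+\tfrac1{15}<\tfrac14 .
\]
Suppose an algorithm succeeds with probability $2/3$ using at most $B/4$ pulls in expectation. Stop it before it exceeds $B$ pulls. By Markov's inequality it still wins with probability at least $2/3-1/4>1/4$, a contradiction. Hence $\Smp\ge B/4=QH/21600=\Omega(R^*H)$.

If $R^*<2^{24}$, we only need the bound $\Omega(H)$. Give the first two arms the means $1/2$ and $1/2+\sqrt{2/H}$, in either order, and give all other arms mean $0$. Both instances have $H(I)\le H$, and each pull contributes $O(1/H)$ to the KL divergence between them. Truncation and Fact~\ref{fact:kl} show that distinguishing them takes $\Omega(H)$ expected pulls. This proves the lower bound of Theorem~\ref{thm:main}.\qed

\begin{remark}
All the staircase instances have the same gap $\Delta=\eta h_1$, and $H(I)\ge(g_1-1)/\Delta^2\ge H/13$. So the lower bound persists if the algorithm knows $\Delta$ exactly and $H(I)$ up to a constant factor.
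\end{remark}

\section{The Multi-Pass Algorithm}\label{sec:ub}

Take $R=\max\{R^*,2\}$ in \eqref{eq:rec}, and decrease $P$ to the least index with $s_P\ge n$ or $w_P^2\ge H$. Then $s_k<n$ and $w_k^2<H$ for all $k<P$, and $P=O(\log n)$ by Observation~\ref{obs:rec}. Let $x_i=\sqrt H\mu_i$. The promise $H(I)\le H$ gives
\begin{equation}\label{eq:promise}
x_\star-x_i\ge1\ \text{ for }i\ne\star,\qquad|\{i:x_i\ge x_\star-a\}|\le1+a^2\ \text{ for }a>0 .
\end{equation}
Call $\theta$ an \emph{$(s,w)$-threshold} if $\theta\le x_\star$ and at most $s$ arms have $x_i>\theta+w$. By the choice of $P$, zero is an $(s_P,w_P)$-threshold.

Let $\lambda$ be a large constant times $\ln(H/\delta)$, and let $A$ be the least power of two with $A\ge\sqrt H$. A \emph{scale} is a power of two in $[1/2,A]$; there are $O(\lambda)$ scales. To \emph{probe} arm $i$ at scale $a$, pull it $\lceil\lambda H/a^2\rceil$ times and return $y=\sqrt H\,\widehat\mu-a/2$, where $\widehat\mu$ is the average reward. Except with probability $2e^{-\lambda/2}$, the probe is \emph{correct}:
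\[
y\le x_i\le y+a .
\]
We say that the probe has \emph{cost} $1/a^2$. One unit of cost is $O(\lambda H)$ pulls.

The algorithm runs $\textsc{Pass}(k,\cdot)$ for $k=P,P-1,\dots,1$. The first pass receives $\theta_0=0$, and each later pass receives the output of the previous one.

\begin{framed}
\noindent$\textsc{Pass}(k,\theta_0)$. Write $s=s_{k-1}$, $w=w_{k-1}$, $v=v_k$ and $N(a)=\lceil20\lambda a^2/s\rceil$. Start with $\theta=\theta_0$, an empty buffer, and a counter $c_a=0$ for every scale.
\begin{enumerate}
\item Put each arriving arm in the sample $U$ independently with probability $\min\{1,\lambda/s\}$. Ignore the other arms.
\item \emph{Filter} each sampled arm as follows. For $a=A,A/2,\dots$ while $a\ge v$, probe it at scale $a$ to get $y$. If $y+a<\theta$, discard the arm. Otherwise increment $c_a$ and set
\[\theta\gets\max\{\theta,\ \theta_0+a\lfloor c_a/N(a)\rfloor\}.\]
\item Add each sampled arm that was not discarded to the buffer. When the buffer has $m$ arms, or is nonempty at the end of the pass, call \textsc{Resolve} on it and empty it.
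\item If $k>1$, output the maximum of $\theta$ and all values returned by \textsc{Resolve}. If $k=1$, keep the nominated arm with the largest returned value so far, and output it at the end.
\end{enumerate}
\noindent$\textsc{Resolve}(X)$. For $a=A,A/2,\dots$ down to the scale in $(w/4,w/2]$:
\begin{enumerate}
\item Probe each remaining arm $i\in X$ at scale $a$ to get $y_i$. Let $y=\max_iy_i$.
\item Remove the arms with $y_i+a<y$. If at least $N(a)$ arms remain, return $y+a$ \emph{early}.
\end{enumerate}
If the loop ends, return the last $y$ and nominate an arm that attained it.
\end{framed}

The $m$-th arm of a buffer is the arriving arm, so the memory holds at most $m-1$ buffered arms and one nominee.

\subsection{Correctness}

\begin{lemma}\label{lem:sample}
Let $\theta_0$ be an $(s_k,w_k)$-threshold. Except with probability $O(\lambda e^{-\lambda/6})$:
\begin{enumerate}
\item[(a)] for each scale $a>w/4$, fewer than $N(a)$ arms of $U$ have $x_i\ge x_\star-2a$;
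\item[(b)] $U$ is nonempty, and at most $s$ arms have $x_i>\max_{j\in U}x_j$;
\item[(c)] at most $2\lambda Rv^2$ arms of $U$ have $x_i>\theta_0+w_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:promise} and $a\ge1/2$, the count in (a) has mean at most $8\lambda a^2/s\le N(a)/2$. Also $N(a)\ge\lambda$, because $w^2\ge s$. The count in (c) has mean at most $\lambda s_k/s=\lambda Rv^2$. Fact~\ref{fact:conc} gives both claims. For (b), the sample misses all of the top $\lceil s\rceil\le n$ arms with probability at most $e^{-\lambda}$.
\end{proof}

In the next two lemmas, assume that $\theta_0$ is an $(s_k,w_k)$-threshold, that (a)--(c) hold, and that all probes are correct. Every scale in use exceeds $w/4$, so $N(a)=O(\lambda a^2/s)$. We apply (a) in the following form:
\begin{equation}\label{eq:crowd}
\text{if $N(a)$ sampled arms have $x_i\ge t$, then $t+2a<x_\star$.}
\end{equation}

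\begin{lemma}\label{lem:correct}
If $k>1$, the pass outputs an $(s,w)$-threshold. If $k=1$, it outputs the best arm.
\end{lemma}
\begin{proof}
We first check that $\theta\le x_\star$ throughout. Suppose $c_a$ reaches $jN(a)$ for some $j\ge1$. Each of the last $N(a)$ arms it counted was tested while $\theta\ge\theta_0+(j-1)a$, and so has $x_i\ge y\ge\theta_0+(j-2)a$. By \eqref{eq:crowd}, the new candidate value $\theta_0+ja$ is below $x_\star$.

Next consider $\textsc{Resolve}(X)$, and let $x_X=\max_{i\in X}x_i$. An arm attaining $x_X$ is never removed, so $y\le x_X\le y+a$ at each scale. At an early return, $N(a)$ arms have $x_i\ge y-a$, and \eqref{eq:crowd} gives
\begin{equation}\label{eq:early}
x_X\le y+a<x_\star .
\end{equation}
Otherwise the returned value lies in $[x_X-w/2,\,x_X]$.

Let $k>1$ and let $\theta'$ be the output. We have shown $\theta'\le x_\star$. Each discarded arm has $x_i<\theta'$, and each buffered arm has $x_i\le\theta'+w/2$. By (b), at most $s$ arms exceed $\theta'+w$.

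Let $k=1$, so that $s=w=1$ and every arm is sampled. The best arm is not discarded, since $\theta\le x_\star$. By \eqref{eq:early}, its call to \textsc{Resolve} does not return early. Its last probe returns at least $x_\star-1/2$, whereas any probe of another arm returns at most $x_\star-1$. So it is nominated and is never replaced.
\end{proof}

\subsection{Sample Complexity}

\begin{lemma}\label{lem:cost}
The pass has cost $O(\lambda^3R)$.
\end{lemma}
\begin{proof}
Fix a scale $a\ge v$. Once $c_a\ge N(a)(\lfloor w_k/a\rfloor+2)$, we have $\theta>\theta_0+w_k+a$. From then on, $c_a$ counts only arms with $x_i>\theta_0+w_k$. By (c) and $w_k=Rsv$,
\begin{equation}\label{eq:counter}
c_a\le N(a)\Big(\frac{Rsv}{a}+2\Big)+2\lambda Rv^2=O(\lambda Ra^2).
\end{equation}
All probes at scale $A$, including those in \textsc{Resolve}, cost at most $2n/A^2\le1$ in total. The filter probes at most $c_a$ arms at scale $a/2$. By \eqref{eq:counter}, it costs $O(\lambda R)$ per scale and $O(\lambda^2R)$ overall.

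The number of buffered arms is $O(\lambda Rv^2)$. If $v\le A$, this is \eqref{eq:counter} at the scale in $[v,2v)$. If $v>A$, it follows from $n\le v^2$. Below scale $A$, a call $\textsc{Resolve}(X)$ probes at most $\min\{|X|,N(2a)\}$ arms at scale $a$. These probes cost
\[
O\big(\min\{|X|/w^2,\ \lambda^2/s\}\big).
\]
If $v=w$, the first bound sums to $O(\lambda R)$ over all calls. Otherwise $v^2=ms$, so there are $O(\lambda Rv^2/m+1)=O(\lambda Rs)$ calls, and the second bound sums to $O(\lambda^3R)$.
\end{proof}

\subsection{Putting Everything Together}

There are $P=O(\lambda)$ passes with $O(n\lambda)$ probes each, and the sample of each pass is independent of its input threshold. By induction over the passes and a union bound, the assumptions of Lemmas~\ref{lem:correct} and~\ref{lem:cost} hold in every pass with probability at least $1-\delta$. The algorithm then finds the best arm with $O(P\cdot\lambda^3R\cdot\lambda H)=O(R^*H\lambda^5)$ pulls. We abort any execution that would exceed this bound. This completes the proof of Theorem~\ref{thm:main}.\qed

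\section{Unknown Instance Complexity: Proof of Theorem~\ref{thm:unknown}}\label{sec:unknown}

\paragraph{Additional notation.} For a \emph{level} $r\ge0$ and a nonempty set $S$ of arms, put
\[
\lambda_r=\lceil\ln(100(r+1)^2/\delta)\rceil,\qquad t_r=4^r\lambda_r,\qquad T(S,r)=t_r\sqrt{\lambda_r|S|}.
\]
Then $\lambda_r\ge6$ and $\sum_re^{-\lambda_r}\le\delta/60$. Increasing $r$ by one multiplies each of $t_r$ and $T(S,r)$ by a factor in $[4,8]$. Let $d=\lceil\log_8R\rceil$. For $i\ne\star$, let $r_i=\lceil\log(8/\Delta_i)\rceil$, so that $\sum_{i\ne\star}t_{r_i}=O(H_\delta(I))$.

Let $Y_{i,u}$ be the average of $t_u$ pulls of arm $i$, independently for all arms $i$ and levels $u$. The algorithm makes these pulls the first time it needs $Y_{i,u}$ and remembers the result. In the analysis, the whole table $Y$ is drawn in advance.

Arm $i$ \emph{clears} $\theta$ at level $u$ if $Y_{i,u}+2^{1-u}>\theta$. To \emph{screen} it at $(\theta,r)$, examine levels $0,1,\dots,r$ in order, stopping at the first one where it does not clear $\theta$. The arm \emph{survives} if it clears $\theta$ at all of them. Let $c_i(\theta,r)=t_u$, where $u$ is the last level examined. Screening takes at most $\frac43c_i(\theta,r)$ pulls. As a function of $\theta$, the quantity $c_i(\theta,r)$ is a non-increasing, right-continuous step function, and $c_i(3,r)=t_0$.

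For $i\ne\star$, let $\kappa_i$ be the first level at which $i$ does not clear $\mu_\star$. Put $\Gamma=\sum_{i\ne\star}t_{\kappa_i}$.

\subsection{Auxiliary Lemmas}

\begin{lemma}\label{lem:table}
With probability at least $1-\delta/30$, we have $\Gamma\le2\sum_{i\neq\star}t_{r_i}$, and the best arm survives screening at every $(\theta,r)$ with $\theta<\mu_\star+2^{-r}$.
\end{lemma}
\begin{proof}
Except with probability $\delta/60$, we have $Y_{\star,u}\ge\mu_\star-2^{-u}$ for all $u$. This gives the second claim. For arm $i\neq\star$ to clear $\mu_\star$ at level $r_i+j$, its average must exceed $\mu_i$ by $6\cdot2^{-r_i}$. By Hoeffding's inequality,
\[
\E\big[t_{\kappa_i}\mathbf 1\{\kappa_i>r_i\}\big]\le t_{r_i}\sum_{j\ge0}8^{j+1}e^{-72\cdot4^j\lambda_0}\le e^{-\lambda_0}t_{r_i}.
\]
Summing over $i$ and applying Markov's inequality gives the first claim except with probability $e^{-\lambda_0}\le\delta/100$.
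\end{proof}

\begin{lemma}\label{lem:verify}
There is a one-pass procedure $\textsc{Verify}(S',\theta,r)$ that stores no arms, makes at most $8|S'|t_r$ fresh pulls, and behaves as follows except with probability $e^{-\lambda_r}$. It accepts if some arm of $S'$ has mean at least $\theta$. It rejects if all arms of $S'$ have mean at most $\theta-2^{-r}$.
\end{lemma}
\begin{proof}
Each arriving arm of $S'$ undergoes trials $j=1,2,\dots$, where trial $j$ uses $2^{j+1}t_r$ fresh pulls. The arm is dismissed once a trial has average below $\theta-2^{-r-1}$. Accept if the next trial would take the total number of pulls above $8|S'|t_r$. Reject if all arms are dismissed.

An arm of mean at least $\theta$ is ever dismissed with probability at most $\sum_{j\ge1}e^{-2^j\lambda_r}\le e^{-\lambda_r}$. Now suppose all means are at most $\theta-2^{-r}$, and ignore the cap. The first trials use $4|S'|t_r$ pulls. The later trials use at most $|S'|t_r\sum_{j\ge1}2^{j+2}e^{-2^j\lambda_r}\le|S'|t_re^{-\lambda_r}$ pulls in expectation. By Markov's inequality, the cap is exceeded with probability at most $e^{-\lambda_r}$.
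\end{proof}

\subsection{The Algorithm}

\begin{framed}
\noindent Start with $S=[n]$ and the least level $r$ such that $T(S,r)\ge nt_0$.

\medskip\noindent\textbf{Phase 1.} While $|S|\ge2^{18}\lambda_r$, run the following three-pass \emph{round}, with \emph{budget} $T=T(S,r)$ and $\rho=8\sqrt{\lambda_r/|S|}$.
\begin{enumerate}
\item Put each arm of $S$ in $U$ independently with probability $\rho$, and read $Y_{i,0},\dots,Y_{i,r}$ for $i\in U$. Let $\theta$ be the least number in $[0,3]$ with $\sum_{i\in U}c_i(\theta,r)\le\rho T$, or $\theta=3$ if there is none.
\item Screen all arms of $S$ at $(\theta,r)$. Let $S'$ be the set of survivors.
\item Run $\textsc{Verify}(S',\theta,r)$. If it rejects, set $r\gets r+d$. If it accepts, set $S\gets S'$ and move to the largest level $r'>r$ with $T(S',r')\le T/2$ (or to $r+1$ if there is none).
\end{enumerate}
\noindent\textbf{Phase 2.} While $|S|>1$, run the following one-pass round. Pull each arm of $S$ afresh $3t_r$ times, delete the arms whose average is more than $2^{1-r}$ below the largest average, and set $r\gets r+d$.

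\medskip\noindent Use one last pass to store the remaining arm.
\end{framed}

\begin{lemma}\label{lem:guess}
Fix the table and a round of Phase 1 with $T\ge|S|t_0$. Write $C(\vartheta)=\sum_{i\in S}c_i(\vartheta,r)$. Except with probability $3e^{-\lambda_r}$, we have $|U|\le2\rho|S|$ and $C(\theta)\le2T$, and if $\theta>\mu_\star$ then $C(\mu_\star)>T/2$.
\end{lemma}
\begin{proof}
The bound on $|U|$ follows from Fact~\ref{fact:conc}. For fixed $\vartheta$, the quantity $Z(\vartheta)=\sum_{i\in U}c_i(\vartheta,r)/t_r$ is a sum of independent $[0,1]$ variables with mean $8\lambda_rC(\vartheta)/T$. The algorithm picks the least $\theta$ with $Z(\theta)\le8\lambda_r$.

If $C(\mu_\star)\le T/2$, then $Z(\mu_\star)\le8\lambda_r$ except with probability $e^{-\lambda_r}$, and so $\theta\le\mu_\star$.

Let $\theta_1$ be the least point of $[0,3]$ with $C(\theta_1)\le2T$. It exists because $C(3)=|S|t_0$. If $\theta_1=0$, then $C(\theta)\le2T$ holds trivially. Otherwise choose $\vartheta\in[0,\theta_1)$ so that all $c_i$ are constant on $[\vartheta,\theta_1)$. Then $C(\vartheta)>2T$, so $Z(\vartheta)>8\lambda_r$ except with probability $e^{-\lambda_r}$. In that case monotonicity gives $\theta\ge\theta_1$ and $C(\theta)\le2T$.
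\end{proof}

When these conclusions hold, the round makes $O(T)$ pulls. Moreover, since each survivor has $c_i(\theta,r)=t_r$,
\begin{equation}\label{eq:shrink}
|S'|\le2T/t_r=2\sqrt{\lambda_r|S|}\le|S|/256 .
\end{equation}
Hence $T(S',r+1)\le T/2$, and an acceptance leads to a new budget in $(T/16,T/2]$. A rejection leads to a new budget in $[4^dT,8^dT]$. In both cases the condition $T\ge|S|t_0$ is preserved.

In a round of Phase 2, all averages are within $2^{-r}$ of their means except with probability $2^{19}\lambda_re^{-6\lambda_r}\le e^{-\lambda_r}$. The level increases strictly from round to round. So, with probability at least $1-\delta/30-4\delta/60\ge1-\delta$, this accuracy guarantee and the conclusions of Lemmas~\ref{lem:table}--\ref{lem:guess} hold throughout the execution. We work on this event from now on.

\subsection{Charging the Rejections}

\begin{lemma}\label{lem:charge}
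The best arm stays in $S$ during Phase 1. Each rejecting round has $T\le3\Gamma$, and the budgets of all rejecting rounds sum to $O(\Gamma)$.
\end{lemma}
\begin{proof}
An acceptance implies $\mu_\star>\theta-2^{-r}$, so $\star\in S'$ by Lemma~\ref{lem:table}. If $\theta\le\mu_\star$, then again $\star\in S'$, and \textsc{Verify} accepts. A rejection therefore implies $\theta>\mu_\star$, and hence $C(\mu_\star)>T/2$. The best arm contributes at most $t_r\le T/512$ to this sum, so
\begin{equation}\label{eq:reject}
\sum_{i\in S\setminus\{\star\}}t_{\min\{\kappa_i,r\}}\ge\tfrac38T .
\end{equation}
In particular, $T\le3\Gamma$.

Split the rejecting rounds into maximal consecutive runs. Budgets grow by a factor of at least $4$ within a run, so it suffices to sum the last budget of each run. A run at the very start of the algorithm contributes at most $3\Gamma$. Any other run follows an accepting round, with level $r^-$ and budget $T^-$, say. Let $(S,r,T)$ describe the last round of the run. By \eqref{eq:shrink}, $|S|t_{r^-}\le2T^-\le32T$. So the arms with $\kappa_i\le r^--4$ contribute at most $32T/4^4=T/8$ to \eqref{eq:reject}.

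Let $W_u=t_u\cdot|\{i\ne\star:\kappa_i\ge u\}|$, with $W_u=0$ for $u<0$. The remaining arms give
\[
T/4\le\sum_{u=r^--3}^{r}W_u .
\]
The intervals $[r^-,r]$ of different runs are disjoint, so each $W_u$ is charged at most four times. Finally, $\sum_uW_u\le\frac43\Gamma$.
\end{proof}

\subsection{Putting Everything Together}

\paragraph{Correctness.} The best arm enters Phase 2 by Lemma~\ref{lem:charge}, and accurate averages never delete it. Any other arm $i$ is deleted by the end of the first Phase 2 round with $r\ge r_i$.

\paragraph{Pulls.} Suppose first that the initial level is positive. Let $T_1,T_2,\dots$ be the budgets of the Phase 1 rounds, followed by the value of $T(S,r)$ at the start of Phase 2. Then $T_1\le8nt_0=O(\Gamma)$ and
\[
T_{j+1}\le T_j/2+8^dT_j\cdot\mathbf 1\{\text{round $j$ rejects}\}.
\]
Summing over $j$ and using Lemma~\ref{lem:charge} gives $\sum_jT_j=O(R\Gamma)$. This pays for Phase 1. It also pays for the first round of Phase 2, which makes $3|S|t_r\le3\cdot2^9\,T(S,r)$ pulls. If the initial level is $0$, then $n\le\lambda_0$, Phase 1 is skipped, and the first round of Phase 2 makes $3nt_0=O(\Gamma)$ pulls.

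In the later rounds, an arm $i\ne\star$ is pulled only at levels below $r_i+d$, for a total of $O(Rt_{r_i})$ pulls. In each round the best arm is pulled as often as some other arm. By Lemma~\ref{lem:table}, the total is $O(R\cdot H_\delta(I))$.

\paragraph{Passes.} The ratio $|S|/(4\lambda_r)$ starts below $n$, never increases, and is at least $2^{16}$ in each round of Phase 1. By \eqref{eq:shrink}, an acceptance reduces it to at most its square root. So there are at most $\log\log n$ acceptances, and together they reduce the budget by a factor of at most $\log^4n$. After $f$ rejections, the budget is therefore at least
\begin{equation}\label{eq:growth}
4^{df}\,n/\log^4n .
\end{equation}
Let $\bar r=\max_{i\neq\star}r_i$ and $K=\lambda_{\bar r}^2H(I)\log^4n/n$. Each rejecting round has budget at most $3\Gamma=O(\lambda_{\bar r}H(I))$. By \eqref{eq:growth}, there are $O(1+(\log K)/d)$ rejections.

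Let $r$ be the level at which Phase 2 starts. If $r\ge\bar r$, that phase has at most one round. Otherwise $2^9\,4^r\lambda_{\bar r}^2\ge T(S,r)\ge n/\log^4n$ by \eqref{eq:growth}, while $4^{\bar r}\le256H(I)$. Thus $4^{\bar r-r}=O(K)$, and Phase 2 has $O(1+(\log K)/d)$ rounds.

Finally, $\lambda_{\bar r}=O(\log(n/\delta)+\log(2H(I)/n))$, so $\log K=O(\log(2H(I)/n)+\log\log(n/\delta))$. Since $d=\Theta(\log R)$, this proves Theorem~\ref{thm:unknown}.\qed

\appendix
\section{Standard Technical Tools}\label{app}

\begin{fact}[Hoeffding and Chernoff bounds]\label{fact:conc}
Let $X$ be a sum of $N$ independent $[0,1]$ variables, and let $\varepsilon,t>0$. Each of the events $X\ge\E X+\varepsilon N$ and $X\le\E X-\varepsilon N$ has probability at most $e^{-2N\varepsilon^2}$. If $\E X\le t/2$, then $\Pr(X\ge t)\le e^{-t/6}$. If $\E X\ge2t$, then $\Pr(X\le t)\le e^{-t/4}$.
\end{fact}

\begin{fact}[Chain rule and Pinsker's inequality]\label{fact:kl}
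Run an algorithm until a bounded stopping time on two Bernoulli instances with means $\mu$ and $\mu'$. Let $\Pi,\Pi'$ be the laws of the transcripts, and let $N_i$ count the pulls of arm $i$. Then, with KL divergence measured in nats,
\[
2\|\Pi-\Pi'\|_{\mathrm{tvd}}^2\le\mathrm{KL}(\Pi\,\|\,\Pi')\le\sum_{i:\,\mu_i\ne\mu_i'}\E_\mu[N_i]\cdot\frac{(\mu_i-\mu_i')^2}{\mu_i'(1-\mu_i')}.
\]
\end{fact}

\end{document}
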